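\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tW}{\widetilde{W}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Equilibria of $N$-player and mean-field CARA games\\ in a common It\^o-diffusion market: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, complete proof of the equilibrium formulas of Hu and Zariphopoulou for $N$-player and mean-field portfolio games with exponential utilities. As in their work, the market coefficients are bounded, the volatility is bounded away from zero, and every square-integrable strategy is admissible. In their incomplete one-factor market, the proof rests on one pathwise identity, Jensen's inequality and the bound $e^{-y}\ge 1-y$. It shows that there is exactly one equilibrium when the average interaction weight is below one and, apart from two degenerate cases, none when it equals one. The same bound solves their complete-market games with random risk tolerance and average weight below one. There, an admissible equilibrium exists if and only if an explicit terminal wealth is square-integrable.
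\end{abstract}

\section{Introduction}

Hu and Zariphopoulou \cite{HZ} studied investors who trade in a common It\^o-diffusion market and compare their terminal wealth with the population average. Their main result, \cite[Propositions 2.3 and 2.10]{HZ}, gives the equilibrium strategies, wealth processes and values of the $N$-player game and of the mean-field game (MFG) in an incomplete market. We prove it by a shorter argument, for the same model and the same strategies, and we then treat their results on random risk tolerance.

The first part concerns the incomplete market. After a change of measure, a player's expected loss is a multiple of $E[U_T]$, for a positive process $U$ that can be written in two ways. The first is $U=Le^{-D}$, where $L$ and $D$ are orthogonal local martingales and $D$ is the gain from deviating from the candidate strategy. It shows that $U$ lies above the local martingale $L(1-D)$. The second is the exponential of a true martingale times a factor bounded above and away from zero. It shows that $U$ lies below a true martingale. These two bounds give optimality, uniqueness and the value at once. Uniqueness holds among all admissible strategies, wealth-independent or not. The non-existence assertion of \cite{HZ} is proved except when the Sharpe ratio vanishes identically or there is a single player; in those two cases it is false.

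The second part concerns a complete market with random risk tolerances. We derive the formulas of \cite[Propositions 3.2--3.4]{HZ}, including the single-player result, which is stated there without proof. The assumptions in \cite{HZ} do not always make the stated strategies admissible. We give the condition that is necessary and sufficient for this, and an example in which it fails.

Games of this kind go back to Espinosa and Touzi \cite{ET} and Lacker and Zariphopoulou \cite{LZ}; see \cite{FSZ} for an approach by forward-backward equations. In a common market they reduce, by linearity, to single-player problems. We take this reduction from \cite{HZ} and from B\"auerle and G\"oll \cite{BG}, who carried it out in semimartingale markets and observed that it transfers uniqueness. Their general theorem assumes that the single-player problem has a unique solution, and that problem is where the analytic work lies.

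Its value formula is the distortion formula of Zariphopoulou \cite{Z}. Non-Markovian versions are due to Tehranchi \cite{T}, through H\"older-type inequalities, and to Frei and Schweizer \cite{FS}, whose martingale arguments under the minimal martingale measure are the closest to ours. The identity behind $U=Le^{-D}$ is the known representation of the minimal entropy density \cite{GR,H,M}. Bounding a utility by its tangent is the classical device of convex duality \cite{CH}, and it was applied to state-dependent exponential utilities in \cite{BDM}. Controlling intermediate losses by terminal ones under a martingale measure is also a familiar idea (see, for example, \cite{Ra}).

Our contribution is the verification argument. The proof in \cite[Lemma 2.2]{HZ} expands a candidate value process by It\^o's formula and completes a square in six drift terms. This yields local statements only, and two steps remain: the candidate must give a true martingale, and every competitor a true supermartingale. The standard treatment \cite{HIM} handles the first with BMO theory and the second by building uniform integrability into admissibility. The dual treatment \cite{GR,R} verifies that the candidate density defines the minimal entropy measure. In Lemma~\ref{lem:main} below, the drift computation is replaced by taking a logarithm, and both remaining steps by the single line \eqref{eq:sandwich}. No result on utility maximization is quoted.

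Section~\ref{sec:inc} covers the incomplete market and can be read on its own. Section~\ref{sec:com} covers random risk tolerances, and Section~\ref{sec:end} closes with two questions.

\section{Incomplete common market and constant risk tolerances}\label{sec:inc}

We describe the model, solve the problem of a player who ignores her peers, and deduce the equilibria of both games.

\subsection{The game with $N$ players}\label{sec:N}

Let $W$ and $W^\perp$ be independent Brownian motions on $[0,T]$ under $\PP$. Fix $\rho\in(-1,1)$ and set
\[
k:=1-\rho^2,\qquad W^Y:=\rho W+\sqrt{k}\,W^\perp .
\]
Let $(\cF_t)$ and $(\cG_t)$ be the augmented filtrations of $(W,W^Y)$ and of $W^Y$. The bond pays no interest, and the stock follows $dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t)$. The processes $\mu$ and $\sigma>0$ are $\cG$-progressive and bounded, and $\sigma$ is bounded away from zero. Thus the Sharpe ratio $\lambda:=\mu/\sigma$ satisfies $|\lambda|\le K$ for a constant $K$.

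A strategy is the amount held in the stock. The admissible strategies and their gains are
\[
\cA:=\Big\{\pi \ \ \cF\text{-progressive}:\ \|\pi\|^2:=E_\PP\int_0^T\sigma_s^2\pi_s^2\,ds<\infty\Big\},
\qquad G_t(\pi):=\int_0^t\pi_s(\mu_s\,ds+\sigma_s\,dW_s).
\]
Integrands that agree $dt\otimes d\PP$-a.e.\ are identified. Player $i\in\{1,\dots,N\}$ has initial wealth $x_i\in\RR$, risk tolerance $\delta_i>0$ and interaction weight $c_i\le1$. Her wealth is $X^i=x_i+G(\pi^i)$. A bar denotes the average over the players, so $\bar\delta$ and $\bar c$ are the constants $\varphi_N$ and $\psi_N$ of \cite{HZ}.

\begin{defi}
A profile $(\pi^1,\dots,\pi^N)\in\cA^N$ is a Nash equilibrium if each $\pi^i$ maximizes
\begin{equation}\label{eq:payoff}
E_\PP\big[-\exp\big(-(X^i_T-c_i\bar X_T)/\delta_i\big)\big]
\end{equation}
over $\cA$ when the other strategies are held fixed. The maximum is the value $V^i$ of player $i$.
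\end{defi}

The minimal martingale measure $\QQ$ has density $Z_T$, where
\begin{equation}\label{eq:Z}
Z_t:=\exp\Big(-\int_0^t\lambda_s\,dW_s-\frac12\int_0^t\lambda_s^2\,ds\Big).
\end{equation}
Both $Z_T$ and $1/Z_T$ have moments of all orders. Under $\QQ$, the processes $\tW:=W+\int_0^\cdot\lambda_s\,ds$ and $W^\perp$ are independent Brownian motions, and $G(\pi)=\int_0^\cdot\sigma_s\pi_s\,d\tW_s$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\big\|\sup\nolimits_t|G_t(\pi)|\big\|_{L^2(\PP)}\le(2+K\sqrt T)\,\|\pi\| .
\end{equation}
Since $L^2(\PP)\subset L^1(\QQ)$, it follows that \emph{$G(\pi)$ is a $\QQ$-martingale for every $\pi\in\cA$}. In particular, $G_T(\pi)=0$ only if $\pi=0$.

The result is stated in terms of the martingale $M$ and the $\cG$-progressive process $\xi$ given by
\begin{equation}\label{eq:M}
M_t:=E_\QQ\Big[e^{-\frac k2\int_0^T\lambda_s^2ds}\,\Big|\,\cG_t\Big],\qquad
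dM_t=\xi_tM_t\big(\rho\,d\tW_t+\sqrt k\,dW^\perp_t\big).
\end{equation}
The integrator is the Girsanov transform $W^Y+\rho\int_0^\cdot\lambda_s\,ds$ of $W^Y$. Hence $\xi$ exists, because the martingale representation property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}. With $B:=e^{K^2T/2}$, we have
\begin{equation}\label{eq:bounds}
B^{-1}\le M_t^{1/k}\le1 .
\end{equation}
As $M$ is bounded, the Burkholder--Davis--Gundy inequality gives $\int_0^T\xi_s^2M_s^2\,ds\in L^2(\QQ)\subset L^1(\PP)$. As $M$ is also bounded away from zero,
\[
\pi^\circ:=\frac{\lambda}{\sigma}+\frac{\rho}{1-\rho^2}\,\frac{\xi}{\sigma}\quad\text{belongs to }\cA .
\]

\begin{lem}[one player]\label{lem:main}
For every $\pi\in\cA$ we have $E_\PP[e^{-G_T(\pi)}]\ge M_0^{1/k}$, with equality if and only if $\pi=\pi^\circ$.
\end{lem}

\begin{proof}
Let $L$ be the stochastic exponential of $k^{-1/2}\int_0^\cdot\xi_s\,dW^\perp_s$, and let $D:=G(\pi-\pi^\circ)$. Taking logarithms in \eqref{eq:M} gives $\frac1k\ln(M_t/M_0)=\frac\rho k\int_0^t\xi_s\,d\tW_s+\ln L_t$. Therefore
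\begin{equation}\label{eq:U}
U_t:=e^{-G_t(\pi-\lambda/\sigma)}\,(M_t/M_0)^{1/k}=L_t\,e^{-D_t}.
\end{equation}
Since $d\PP/d\QQ=e^{G_T(\lambda/\sigma)}M_T^{1/k}$, we have $E_\PP[e^{-G_T(\pi)}]=M_0^{1/k}E_\QQ[U_T]$. If $\pi=\pi^\circ$, then $U=L$ is a positive $\QQ$-local martingale, so $E_\QQ[U_T]\le1$. It remains to show that $E_\QQ[U_T]\le1$ forces both $E_\QQ[U_T]=1$ and $\pi=\pi^\circ$.

Assume that $E_\QQ[U_T]\le1$. Then
\begin{equation}\label{eq:sandwich}
L_t(1-D_t)\ \le\ U_t\ \le\ B\,E_\QQ[U_T\,|\,\cF_t].
\end{equation}
The left inequality is $1-y\le e^{-y}$. The right one is Jensen's inequality for the $\QQ$-martingale $G(\pi-\lambda/\sigma)$, combined with $M_t^{1/k}\le BM_T^{1/k}$ from \eqref{eq:bounds}.

The product $L(1-D)$ is a $\QQ$-local martingale, because $L$ is driven by $W^\perp$ and $D$ by $\tW$. So the difference of the outer terms in \eqref{eq:sandwich} is a nonnegative local martingale, hence a supermartingale. Comparing its expectations at $0$ and $T$ gives the first inequality in
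\[
1\le E_\QQ[L_T(1-D_T)]\le E_\QQ[L_Te^{-D_T}]=E_\QQ[U_T]\le1 .
\]
Equality holds throughout. Since $1-y<e^{-y}$ for $y\ne0$, we get $D_T=0$, that is, $\pi=\pi^\circ$.
\end{proof}

We can now prove the $N$-player result, \cite[Proposition 2.3]{HZ}, together with uniqueness.

\begin{prop}\label{prop:N}
In the market described above:
\begin{enumerate}
\item If $\bar c<1$, there is exactly one Nash equilibrium. It is $\cG$-adapted and wealth-independent, and
\begin{align*}
\pi^{i,*}_t&=\Big(\delta_i+\frac{\bar\delta}{1-\bar c}\,c_i\Big)\Big(\frac{\lambda_t}{\sigma_t}+\frac{\rho}{1-\rho^2}\frac{\xi_t}{\sigma_t}\Big),\\
X^{i,*}_t&=x_i+\Big(\delta_i+\frac{\bar\delta}{1-\bar c}\,c_i\Big)\int_0^t\Big(\lambda_s+\frac{\rho}{1-\rho^2}\xi_s\Big)(\lambda_s\,ds+dW_s),\\
V^i&=-e^{-(x_i-c_i\bar x)/\delta_i}\,M_0^{1/(1-\rho^2)} .
\end{align*}
\item If $\bar c=1$ (that is, every $c_i=1$), $N\ge2$ and $\lambda\not\equiv0$, there is no Nash equilibrium.
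\end{enumerate}
\end{prop}

\begin{proof}
With $a^i:=\pi^i-c_i\bar\pi$, linearity gives
\begin{equation}\label{eq:rel}
X^i_T-c_i\bar X_T=x_i-c_i\bar x+G_T(a^i).
\end{equation}
In both cases $c_i<N$, so $a^i$ runs through all of $\cA$ when $\pi^i$ does and the other strategies are fixed. By Lemma~\ref{lem:main}, applied to $a^i/\delta_i$, a profile is an equilibrium if and only if $a^i=\delta_i\pi^\circ$ for all $i$, and $V^i$ is then as stated. If $\bar c<1$, then
\begin{equation}\label{eq:lin}
\pi^i-c_i\bar\pi=a^i\ \text{ for all }i\quad\Longleftrightarrow\quad \pi^i=a^i+\frac{c_i}{1-\bar c}\,\bar a\ \text{ for all }i,
\end{equation}
because averaging either system gives $(1-\bar c)\bar\pi=\bar a$. This proves the first assertion. If $\bar c=1$, averaging gives $\bar\delta\pi^\circ=0$ at any equilibrium. Then $M_0=1$ by Lemma~\ref{lem:main}, and $\lambda\equiv0$ by \eqref{eq:M}.
\end{proof}

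\begin{rem}\label{rem:deg}
The two provisos in the second assertion do not appear in \cite{HZ}, but both are needed. If $\lambda\equiv0$, then $\pi^\circ=0$ and holding no stock is an equilibrium. If $N=1$ and $c_1=1$, the payoff is constant.
\end{rem}

\begin{rem}
The process $\xi$ can be unbounded. For instance, if $\lambda_t=\mathbf 1_{\{t>T/2,\ W^Y_{T/2}>0\}}$, then $M$ is the price of a digital claim on $W^Y_{T/2}$. So it is not evident that $L$ is a true martingale. The proof of Lemma~\ref{lem:main} never has to check this: the equality $E_\QQ[L_T]=1$ is one of its conclusions.
\end{rem}

\subsection{The mean-field game with common noise}\label{sec:MF}

The representative player has a type $\theta=(x,\delta,c)\in\RR\times(0,\infty)\times(-\infty,1]$. It has law $\nu$ and finite second moments, and it is independent of $\cF_T$. The class $\cA^{MF}$ is defined like $\cA$, with the augmented filtration $\cF_t\vee\sigma(\theta)$. Her wealth is $X^\pi=x+G(\pi)$. A bar now denotes the average over types, $E_\PP[\,\cdot\,|\,\cF_T]$. In particular, $\bar x=E_\PP[x]$, $\bar\delta=E_\PP[\delta]$ and $\bar c=E_\PP[c]$.

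\begin{defi}\label{def:MF}
For $\alpha,\pi\in\cA^{MF}$, put
\[
J(\alpha,\pi):=E_\PP\big[-\exp\big(-(X^\alpha_T-c\bar X^\pi_T)/\delta\big)\,\big|\,\theta\big].
\]
We call $\pi$ a mean-field equilibrium, with value $V=J(\pi,\pi)$, if $J(\pi,\pi)\ge J(\alpha,\pi)$ a.s.\ for every $\alpha\in\cA^{MF}$.
\end{defi}

Finite sums of strategies $f(\theta)a$, with $f\in L^2(\nu)$ and $a\in\cA$, approximate every elementary process and so are dense in $\cA^{MF}$. By independence, freezing the type at $\theta=z$ thus identifies $\pi\in\cA^{MF}$ with a family $(\pi^z)\in L^2(\nu;\cA)$. Moreover,
\begin{equation}\label{eq:freeze}
G_t(\pi)=G_t(\pi^z)\big|_{z=\theta}\qquad\text{and}\qquad \overline{G_t(\pi)}=G_t(\bar\pi),\quad\text{where }\ \bar\pi=\int\pi^z\,\nu(dz)\in\cA .
\end{equation}
Indeed, both identities are clear for $f(\theta)a$, and all their terms are $L^2$-continuous in $\pi$ by \eqref{eq:doob}.

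The mean-field result, \cite[Proposition 2.10]{HZ}, follows in the same way as before.

\begin{prop}\label{prop:MF}
If $\bar c<1$, there is exactly one mean-field equilibrium in $\cA^{MF}$. It is $\sigma(\theta)\vee\cG_t$-adapted and wealth-independent, and
\[
\pi^*=\Big(\delta+\frac{\bar\delta}{1-\bar c}\,c\Big)\pi^\circ,\qquad
X^*=x+\Big(\delta+\frac{\bar\delta}{1-\bar c}\,c\Big)G(\pi^\circ),\qquad
V=-e^{-(x-c\bar x)/\delta}M_0^{1/(1-\rho^2)} .
\]
If $\bar c=1$ and $\lambda\not\equiv0$, there is no mean-field equilibrium.
\end{prop}

\begin{proof}
By \eqref{eq:freeze},
\begin{equation}\label{eq:relMF}
X^\alpha_T-c\bar X^\pi_T=x-c\bar x+G_T(\alpha-c\bar\pi).
\end{equation}
Lemma~\ref{lem:main}, applied with the type frozen, gives $J(\alpha,\pi)\le-e^{-(x-c\bar x)/\delta}M_0^{1/k}$. Equality holds a.s.\ if and only if $\alpha=\delta\pi^\circ+c\bar\pi$, and this strategy belongs to $\cA^{MF}$. So $\pi$ is an equilibrium if and only if $\pi-c\bar\pi=\delta\pi^\circ$. If $\bar c<1$, this equation is solved as in \eqref{eq:lin}. If $\bar c=1$, averaging it gives $\pi^\circ=0$, and hence $\lambda\equiv0$ as before.
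\end{proof}

\section{Complete common market and random risk tolerances}\label{sec:com}

In a complete market the tangent bound is needed only at the terminal time. We again solve the single-player problem first, and then treat the two games together.

\subsection{One player with a random risk tolerance}

Now $(\cF_t)$ is the augmented filtration of $W$ alone, and $\mu,\sigma$ are $\cF$-progressive with the same bounds as before. We keep the notation $\cA$, $G$, $Z$, $\QQ$ and $\tW$, and gains are still $\QQ$-martingales. We use completeness in the following standard form, which is the linear case of \cite[Theorem 2.1 and Proposition 2.1]{EPQ}:
\begin{itemize}
\item[(R)] Every $F\in L^2(\cF_T,\PP)$ equals $E_\QQ[F]+G_T(\pi)$ for a unique $\pi\in\cA$, and $F\mapsto\pi$ is bounded and linear.
\end{itemize}

\begin{assump}\label{ass}
The risk tolerance $\delta_T$ lies in $L^2(\cF_T,\PP)$, and $\delta_T\ge\underline\delta$ for a constant $\underline\delta>0$.
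\end{assump}

For $t\in[0,T]$ and $x\in\RR$, the player's problem is
\[
v_t(x):=\operatorname*{ess\,sup}_{\pi\in\cA}E_\PP\big[-e^{-x_T/\delta_T}\,\big|\,\cF_t\big],\qquad x_T=x+G_T(\pi)-G_t(\pi).
\]
Set $\delta_s:=E_\QQ[\delta_T|\cF_s]$ and, in this section, define $\xi$ by $d\delta_s=\xi_s\delta_s\,d\tW_s$. Let $\hat\QQ$ be the measure with $\PP$-density process $\hat Z_s:=\delta_sZ_s/\delta_0$. With $\hat\lambda:=\lambda-\xi$, the process $\hat W:=W+\int_0^\cdot\hat\lambda_u\,du$ is a $\hat\QQ$-Brownian motion, and
\begin{equation}\label{eq:logZ}
\ln\hat Z_s=-\int_0^s\hat\lambda_u\,d\hat W_u+\frac12\int_0^s\hat\lambda_u^2\,du .
\end{equation}
H\"older's inequality gives $\hat Z_T\in L^{3/2}(\PP)$. If $\tau\le T$ is a stopping time with $\int_0^\tau\hat\lambda_u^2\,du$ bounded, then \eqref{eq:logZ} and Jensen's inequality give
\[
\frac12E_{\hat\QQ}\int_0^\tau\hat\lambda_u^2\,du=E_\PP[\hat Z_\tau\ln\hat Z_\tau]\le E_\PP[\hat Z_T\ln\hat Z_T]<\infty .
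\]
Letting $\tau\uparrow T$ shows that $E_{\hat\QQ}\int_0^T\hat\lambda_u^2\,du<\infty$. We may therefore define $H$ and $\eta$, as in \cite{HZ}, by
\[
H_s:=E_{\hat\QQ}\Big[\frac12\int_s^T\hat\lambda_u^2\,du\,\Big|\,\cF_s\Big],\qquad dH_s+\frac12\hat\lambda_s^2\,ds=\eta_s\,d\hat W_s .
\]

\begin{prop}\label{prop:single}
Under Assumption~\ref{ass}, $v_t(x)=-\exp(-x/\delta_t-H_t)$. For $s\in[t,T]$, let
\begin{equation}\label{eq:xstar}
x^*_s:=\delta_s\Big(\frac{x}{\delta_t}+\int_t^s(\hat\lambda_u-\eta_u)\,d\hat W_u\Big),\qquad
a^*_s:=\frac{\delta_s(\lambda_s-\xi_s-\eta_s)+\xi_sx^*_s}{\sigma_s}.
\end{equation}
Then $x^*$ is the wealth generated by $a^*$, and $E_\PP[-e^{-x_T^*/\delta_T}|\cF_t]=v_t(x)$. An optimizer in $\cA$ exists if and only if $x^*_T\in L^2(\PP)$, and it then equals $a^*$ on $[t,T]$.
\end{prop}

\begin{proof}
Since $d\hat W_s=d\tW_s-\xi_s\,ds$, the product rule gives $dx^*_s=\sigma_sa^*_s\,d\tW_s$. The integral in \eqref{eq:xstar} is a $\hat\QQ$-martingale, so $x^*$ is a $\QQ$-martingale by Bayes' rule. By \eqref{eq:logZ}, we have $(\hat\lambda-\eta)\,d\hat W=-d(H+\ln\hat Z)$. With $w:=\exp(-x/\delta_t-H_t)$, this gives
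\begin{equation}\label{eq:foc}
e^{-x^*_T/\delta_T}=w\,\frac{\delta_TZ_T}{\delta_tZ_t},\qquad\text{and so}\qquad E_\PP\big[e^{-x^*_T/\delta_T}\,\big|\,\cF_t\big]=w .
\end{equation}
For any admissible terminal wealth $x_T$, the bound $e^{-y}\ge1-y$ at $y=(x_T-x_T^*)/\delta_T$ yields
\[
E_\PP\big[e^{-x_T/\delta_T}\,\big|\,\cF_t\big]\ge\frac{w}{\delta_t}\,E_\QQ\big[\delta_T-x_T+x^*_T\,\big|\,\cF_t\big]=w,
\]
with equality a.s.\ if and only if $x_T=x^*_T$. By \eqref{eq:doob} and (R), some $\pi\in\cA$ achieves this exactly when $x^*_T\in L^2(\PP)$. Its wealth and $x^*$ are then $\QQ$-martingales with the same terminal value, so $\pi=a^*$ on $[t,T]$.

To see that the bound $w$ is always sharp, let $F_n$ be $x^*_T$ truncated at $\pm n$, and put $\varepsilon_n:=x-E_\QQ[F_n|\cF_t]$. Then $\varepsilon_n\to0$ a.s. By (R), the bounded claim $F_n+\varepsilon_n$ is attainable from $x$ at time $t$. Since $e^{-F_n/\delta_T}\le1+e^{-x^*_T/\delta_T}$, dominated convergence gives
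\[
E_\PP\big[e^{-(F_n+\varepsilon_n)/\delta_T}\,\big|\,\cF_t\big]\le e^{|\varepsilon_n|/\underline\delta}\,E_\PP\big[e^{-F_n/\delta_T}\,\big|\,\cF_t\big]\longrightarrow w .\qedhere
\]
\end{proof}

The kernel $\Phi_{u,s}$ in \cite[Proposition 3.2]{HZ} equals $\delta_s/\delta_u$, so \eqref{eq:xstar} is the wealth formula given there. For $t=0$, equations \eqref{eq:foc} and \eqref{eq:logZ} give
\begin{equation}\label{eq:terminal}
x^*_T=\delta_T\big(x/\delta_0+H_0-\ln\hat Z_T\big),\qquad H_0=E_\PP[\hat Z_T\ln\hat Z_T].
\end{equation}

\begin{rem}\label{rem:ex}
For $t=0$, \eqref{eq:terminal} shows that $x^*_T\in L^2(\PP)$ if and only if $\delta_T\ln(\delta_TZ_T)\in L^2(\PP)$. This holds if $\delta_T\in L^p(\PP)$ for some $p>2$. It does not follow from Assumption~\ref{ass}, which is the hypothesis of \cite{HZ}. Take $T=1$, a constant $\lambda$, and
\[
\delta_T=e^{W_1^2/4}/(1+|W_1|).
\]
Then $\delta_T$ is bounded away from zero, and $E_\PP[\delta_T^2]=(2\pi)^{-1/2}\int(1+|y|)^{-2}dy<\infty$. But $\ln(\delta_TZ_T)\sim W_1^2/4$ as $|W_1|\to\infty$, so $\delta_T\ln(\delta_TZ_T)\notin L^2(\PP)$ and no admissible strategy is optimal.
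\end{rem}

\subsection{The $N$-player and mean-field games}

In the $N$-player game, we replace $\delta_i$ in \eqref{eq:payoff} by a random $\delta^i_T$ satisfying Assumption~\ref{ass}. In the MFG, the type $\theta$ is a random element independent of $W$. It determines square-integrable $x$ and $c\le1$, and it determines how the risk tolerance depends on the market. Thus $\delta$ in Definition~\ref{def:MF} is replaced by a square-integrable measurable function $\delta_T\ge\underline\delta$ of $(\theta,W)$. The identities \eqref{eq:freeze} hold with the same proof.

To treat both games at once, we drop the index $i$. For each player, or each frozen type, let $\widetilde X$ and $a$ be the processes $x^*$ and $a^*$ of \eqref{eq:xstar}, for her own $\delta_T$, started at $t=0$ from $x-c\bar x$.

\begin{prop}\label{prop:games}
Let $\bar c<1$. In either game, an admissible equilibrium exists if and only if $\widetilde X_T\in L^2(\PP)$, for each of the $N$ players or for the representative player, respectively. It is then unique, and
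\begin{equation}\label{eq:games}
\pi^*=a+\frac{c}{1-\bar c}\,\bar a,\qquad
X^*=\widetilde X+\frac{c}{1-\bar c}\,\overline{\widetilde X},\qquad
V=-\exp\Big(-\frac{x-c\bar x}{\delta_0}-H_0\Big).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:rel} and \eqref{eq:relMF}, whatever the others do, a player faces the problem of Proposition~\ref{prop:single} with initial wealth $x-c\bar x$. Her supremum is therefore $V$, and she attains it exactly when her relative terminal wealth is $\widetilde X_T$.

In the MFG, this step needs the approximating strategies to lie in $\cA^{MF}$. By \eqref{eq:terminal}, $\widetilde X_T$ and the claims $F_n+\varepsilon_n$ are measurable in $(\theta,W)$, and the latter are square-integrable. The bounded map in (R), applied type by type, sends any such square-integrable claim into $L^2(\nu;\cA)=\cA^{MF}$.

Hence a best response exists if and only if $\widetilde X_T\in L^2(\PP)$. In that case $a$ is admissible, and $\pi$ is an equilibrium if and only if $\pi-c\bar\pi=a$. Now \eqref{eq:lin} gives $\pi^*$. The formula for $X^*$ follows from $\widetilde X=x-c\bar x+G(a)$ and $\overline{\widetilde X}=(1-\bar c)\bar x+G(\bar a)$.
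\end{proof}

Since $\widetilde X=X^*-c\bar X^*$, the strategy in \eqref{eq:games} has the feedback form
\[
\pi^*_t=c\,\bar\pi^*_t+a_t,\qquad \bar\pi^*_t=\frac{\bar a_t}{1-\bar c},\qquad
\sigma_ta_t=\lambda_t\delta_t-\delta_t(\xi_t+\eta_t)+\xi_tX^*_t-c\,\xi_t\bar X^*_t .
\]
Propositions 3.3 and 3.4 of \cite{HZ} display this formula with the four terms of $\sigma_ta_t$ averaged separately (the sum $\varphi^4_N$ there should carry a factor $1/N$). The integrability condition holds in the $N$-player game if every $\delta^i_T$ has a moment of some order $p>2$, and in the MFG if $\delta_T$ is bounded. It fails in both games when the players have the risk tolerance of Remark~\ref{rem:ex}.

\section{Conclusions and further questions}\label{sec:end}

The equilibria of \cite{HZ} follow from a linear change of strategies and the inequality $e^{-y}\ge1-y$. In the complete market, the inequality can be integrated directly. In the incomplete market it produces a local martingale, and Jensen's inequality under the minimal martingale measure supplies the domination needed to integrate it.

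The domination uses that $M$ is bounded away from zero. One question is which weaker condition would suffice when the Sharpe ratio is unbounded, as in the Heston model. Another is whether an identity like \eqref{eq:U} is available when the market is incomplete and the risk tolerance is random.

\end{document}
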